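# A Complete Criterion for Generalizing Experimental Findings from Stratum-Specific Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

The results of a randomized experiment are commonly carried to a new population by combining the effects found within strata of covariates with the covariate distribution of that population. Correa, Tian and Bareinboim characterized when one such combination, covariate adjustment, corrects for both population differences and sampling selection bias. Their theorem leaves open whether the same inputs yield the effect in some other way when adjustment fails. We give a strictly weaker graphical criterion under which the target effect is an explicit weighted average of the stratum-specific effects. When this criterion fails, we prove that the target probability of some outcome event is not any function of its stratum-specific probabilities and the target covariate distribution. This holds for every selection diagram, including those with latent confounding, several treatments and outcomes, and post-treatment covariates. If no stratifying covariate is caused by an outcome, the impossibility extends to the full stratum-specific outcome distributions, and this hypothesis cannot be dropped. We also find an admissible set in polynomial time whenever one exists, and list all admissible sets with polynomial delay.

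## 1. Introduction

An experiment is usually run in order to guide decisions about units that did not take part in it. Randomization removes confounding, but two obstacles remain. The mechanisms of the study population may differ from those of the target population, which is the problem of *transportability*. The units that enter and stay in the study may also be unrepresentative, which is *sampling selection bias* (Bareinboim and Pearl, 2016).

The usual remedy has two inputs. The experiment supplies the stratum-specific effects $P_{\mathbf x}(\mathbf y\mid\mathbf z,S{=}1)$ of treatments $\mathbf X$ on outcomes $\mathbf Y$ among the selected units. A census or registry supplies the target distribution $P^*(\mathbf w)$ of variables $\mathbf W\supseteq\mathbf Z$. The main theorem of Correa et al. (2019a, Thm. 3) states that their *st-adjustment criterion* is necessary and sufficient for

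$$P^*_{\mathbf x}(\mathbf y)=\sum_{\mathbf z}P_{\mathbf x}(\mathbf y\mid\mathbf z,S{=}1)\,P^*(\mathbf z).\tag{1}$$

That theorem concerns one formula. An analyst whose diagram violates the criterion does not learn whether the inputs are insufficient or have only been combined in the wrong way. Both situations occur.

**Example 1.** *A drug $X$ affects an outcome $Y$. It also changes a metabolite $Z_1$, which alters a blood count $Z_2$, which causes symptoms $Z_3$ that lead patients to drop out. The symptoms share unmeasured causes with the outcome and, outside the trial, with use of the drug. The distribution of age $E$ differs between the populations. The diagram is*

$$T\to E\to Y\leftarrow X\to Z_1\to Z_2\to Z_3\to S,\qquad X\leftrightarrow Z_3\leftrightarrow Y.$$

*The target registry records $\mathbf W=\{E,Z_1,Z_2,Z_3\}$. No subset of $\mathbf W$ satisfies st-adjustment. Nevertheless, for any values $z_1,z_2$,*

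$$P^*_x(y)=\sum_{e,z_3}P_x(y\mid e,z_1,z_2,z_3,S{=}1)\,P^*(e)\sum_{z_1'}P^*(z_3\mid z_1',z_2)P^*(z_1').\tag{2}$$

In this paper we keep the two inputs and remove the restriction to formula (1). Our contributions are as follows.

1. **Standardization Formula.** We give a graphical criterion under which the target effect is a weighted average of stratum-specific effects, with weights computed from $P^*(\mathbf w)$ (Thm. 1). It accepts every st-adjustment set and also succeeds in diagrams that have none.
2. **Completeness for Arbitrary Estimands.** We prove that the criterion is necessary for any choice of weights, and for any function, linear or not, of the stratum-specific probabilities of the event of interest. When no stratifying covariate is caused by an outcome, it is necessary for any function of the two inputs (Thm. 2).
3. **Algorithmic Characterization.** For a diagram with $n$ variables and $m$ edges, we test a set, or find an admissible one if any exists, in time $O(n^2(n+m))$. We list all admissible sets with delay $O(n^3(n+m))$ (Thms. 3 and 4).

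## 2. Preliminaries and Related Work

**Structural Causal Models.** We use structural causal models (Pearl, 2009) with finite-valued endogenous variables, and write $P_{\mathbf x}$ and $E_{\mathbf x}$ for probability and expectation under $do(\mathbf x)$. Each bidirected edge is drawn as an unmeasured parentless vertex with two children. This gives a DAG $\mathcal G$, on which a model is a family of kernels $P(v\mid pa_v)$. Exogenous variables shared by more than two children need no separate treatment. Our sufficiency proof applies to any DAG, and in our criterion such a vertex only serves to connect its children.

For a set $\mathbf F$ disjoint from $\mathbf X$, let $an(\mathbf F)$ be the set of vertices with a directed path to $\mathbf F$ that *contains no vertex of $\mathbf X$*. Paths of length zero count. $De(\mathbf F)$ is the ordinary set of descendants.

Given a set $\mathbf O$, we call $\mathbf F$ *$\mathbf O$-connected* if it is connected, ignoring directions, by edges inside $\mathbf F$ whose tails are not in $\mathbf O$. The *$\mathbf O$-components* of a set are its maximal $\mathbf O$-connected subsets. If $\mathbf O\subseteq\mathbf O'$, every $\mathbf O'$-connected set is $\mathbf O$-connected.

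**Transportability and Selection.** A selection diagram $\mathcal D$ contains a childless selection indicator $S$, together with nodes $\mathbf T$ that point to every variable whose mechanism or exogenous inputs may differ between the source $P$ and the target $P^*$. The set $\mathbf W$ of endogenous variables measured in the target contains neither $S$ nor an outcome. It may contain treatments. The stratifying set satisfies $\mathbf Z\subseteq\mathbf W\setminus\mathbf X$.

An *instance* is a pair of source and target models compatible with $\mathcal D$ such that $P^*(\mathbf w)>0$ and $P_{\mathbf x}(\mathbf z,S{=}1)>0$ for all values. A quantity is *determined* by given inputs if any two instances with the same domains and the same inputs give it the same value. As usual in nonparametric identification, the domains are not fixed in advance.

**Covariate Adjustment.** The criterion we improve is the following.

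**Definition 1** (st-adjustment; Correa et al., 2019a, Defs. 5 and 6). *The set $\mathbf Z$ satisfies st-adjustment if $(\mathbf Y\perp\!\!\!\perp\mathbf T,S\mid\mathbf Z,\mathbf X)_{\mathcal D_{\overline{\mathbf X}}}$ and $\mathbf Z$ can be ordered, non-descendants of $\mathbf X$ first, so that each descendant $Z_i$ satisfies*

$$(Z_i\perp\!\!\!\perp\mathbf Y\mid\mathbf Z_{<i},\mathbf X)_{\mathcal G_{\overline{\mathbf X}}}\quad\text{or}\quad(Z_i\perp\!\!\!\perp\mathbf X\mid\mathbf Z_{<i})_{\mathcal G_{\overline{\mathbf X(\mathbf Z_{<i})}}}.\tag{3}$$

*An overline deletes incoming edges, and $\mathbf X(\mathbf Z_{<i})$ consists of the treatments that are not ancestors of $\mathbf Z_{<i}$.*

**General Identification.** Transport formulas with other weights, such as $P^*(\mathbf z\mid\mathbf x)$, appear in Pearl and Bareinboim (2014). Complete transportability algorithms are known when the data sets record all endogenous variables and are free of selection bias (Bareinboim and Pearl, 2013; Lee et al., 2020). Correa et al. (2019b) give a sound procedure for combining selection-biased observational data with external data.

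Our inputs are a conditional distribution and a marginal distribution over different variables. Lee and Shpitser (2020) give sound algorithms for marginal and conditional inputs, and prove completeness for ancestral marginals. Tikka et al. (2021) search over do-calculus derivations. A failed search does not prove impossibility, since do-calculus is incomplete for general inputs (Kivva et al., 2026), and no general characterization is available (Karvanen, 2026).

Each formula produced by our Thm. 1 follows from known operations: the exchange of observations for interventions (Shpitser and Pearl, 2006b) and the c-component identities of Tian and Pearl (2002). What is new is the exact criterion, the converse, and the search algorithm. The converse builds on the hedges and parity models of Shpitser and Pearl (2006a). Our counterexamples are strictly positive, a requirement emphasized by Kivva et al. (2022).

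## 3. Generalizing Experimental Findings through Standardization

Our task is the following. *Given $\mathcal D$, the stratum-specific effects $P_{\mathbf x}(\mathbf y\mid\mathbf z,S{=}1)$ for all treatment values, and $P^*(\mathbf w)$, decide whether $P^*_{\mathbf x}(\mathbf y)$ can be computed, and compute it if so.*

Formula (2) averages over some covariates and holds the others fixed. To make this division in general, define

$$\begin{aligned}\mathbf C&=\text{the union of the }\mathbf Z\text{-components of }an(\mathbf Y\cup\mathbf Z\cup\{S\})\text{ that meet }\mathbf Y,\\ \mathbf A&=an(\mathbf Z)\cap\big(\mathbf C\cup an(\mathbf Y)\big),\qquad \mathbf Z_a=\mathbf Z\cap\mathbf A,\qquad\mathbf Z_f=\mathbf Z\setminus\mathbf A.\end{aligned}\tag{4}$$

The mechanisms in $\mathbf C$ produce the stratum-specific effects, and those in $\mathbf A$ produce the weights. We will average over $\mathbf Z_a$ and fix $\mathbf Z_f$. The obstruction to computing the weights is a version of the hedge of Shpitser and Pearl (2006a) that allows unmeasured treatments.

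**Definition 2** (Hedge). *Let $\mathbf K$ be $\mathbf W$-connected and disjoint from $\mathbf X$. A hedge for $\mathbf K$ is a $\mathbf W$-connected set $\mathbf F\supseteq\mathbf K$ that contains a treatment and in which every vertex has a directed path to $\mathbf K$ inside $\mathbf F$. A set disjoint from $\mathbf X$ is hedged if one of its $\mathbf W$-components has a hedge.*

**Definition 3** (st-standardization criterion). *The set $\mathbf Z$ satisfies st-standardization, or is admissible, relative to $(\mathbf X,\mathbf Y,\mathbf W)$ if*

*(i) $(\mathbf Y\perp\!\!\!\perp\mathbf T,S\mid\mathbf Z,\mathbf X)_{\mathcal D_{\overline{\mathbf X}}}$, and*

*(ii) $\mathbf A$ is not hedged.*

Condition (i) is shared with Def. 1, while (ii) replaces the ordering requirement. The weights are obtained by the standard alternation of ancestral and component reductions.

---

**Algorithm 1** Close($\mathbf K$)

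1. Let $\mathbf F$ be the set of all vertices of $\mathcal G$, and let $Q=P^*(\mathbf w)$.
2. Let $\mathbf F'$ be the set of vertices with a directed path to $\mathbf K$ inside $\mathbf F$. Sum $Q$ over $(\mathbf F\setminus\mathbf F')\cap\mathbf W$, and set $\mathbf F\leftarrow\mathbf F'$.
3. Let $\mathbf F'$ be the $\mathbf W$-component of $\mathbf F$ containing $\mathbf K$. List $\mathbf F\cap\mathbf W$ as $W_1,\dots,W_p$ in a topological order of $\mathcal G$, and put $q_j=\sum_{w_{j+1},\dots,w_p}Q$. Set $Q\leftarrow\prod_{j:W_j\in\mathbf F'}q_j/q_{j-1}$ and $\mathbf F\leftarrow\mathbf F'$.
4. Repeat steps 2 and 3 until $\mathbf F$ is stable. Return $cl(\mathbf K)=\mathbf F$ and $Q_{\mathbf K}=Q$.

---

**Theorem 1** (st-standardization). *If $\mathbf Z$ is admissible, then in every instance and for every value $\mathbf z_f$,*

$$P^*_{\mathbf x}(\mathbf y)=\sum_{\mathbf z_a}P_{\mathbf x}(\mathbf y\mid\mathbf z_a,\mathbf z_f,S{=}1)\sum_{(\mathbf A\cap\mathbf W)\setminus\mathbf Z}\ \prod_{\mathbf K}Q_{\mathbf K},\tag{5}$$

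*where $\mathbf K$ ranges over the $\mathbf W$-components of $\mathbf A$. The inner sum equals $P^*_{\mathbf x,\mathbf z_f}(\mathbf z_a)$.*

The proofs of this and all later results are in the appendices.

**Example 2.** *In Example 1 take $\mathbf Z=\mathbf W$. Then $\mathbf Z_a=\{E,Z_3\}$. The $\mathbf W$-components of $\mathbf A$ are $\{E\}$ and the set $\mathbf K$ formed by $Z_3$ and its two latent parents. Algorithm 1 reduces the graph to $\mathbf K\cup\{X,Z_1,Z_2\}$, then to $\mathbf K\cup\{X,Z_1\}$, and then to $\mathbf K$. The criterion holds, and (5) becomes (2).*

*An st-adjustment set would have to contain $Z_3$ in order to block $S\leftarrow Z_3\leftrightarrow Y$. The edge $Z_3\leftrightarrow Y$ violates the first alternative of (3). If neither $Z_1$ nor $Z_2$ precedes $Z_3$, the directed path from $X$ violates the second. If one of them does, the edge $X\leftrightarrow Z_3$ violates it.*

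**Example 3.** *Consider two treatments, with $X_1\to Y\leftarrow X_2$ and*

$$X_1\to Z_1\to Z_2\to S\leftarrow Z_4\leftarrow Z_3\leftarrow X_2,\qquad X_2\leftrightarrow Z_2\leftrightarrow Y\leftrightarrow Z_4\leftrightarrow X_1.$$

*Any st-adjustment set must contain $Z_2$ and $Z_4$, and whichever comes later violates (3). The set $\mathbf Z=\mathbf W=\{Z_1,\dots,Z_4\}$ satisfies Def. 3, which gives*

$$P^*_{\mathbf x}(y)=\sum_{z_2,z_4}P_{\mathbf x}(y\mid\mathbf z,S{=}1)\,P^*(z_2\mid z_1)\,P^*(z_4\mid z_3).$$

## 4. Completeness for Arbitrary Estimands

Our main result shows that a failure of Def. 3 reflects a lack of information in the inputs.

**Theorem 2** (Completeness). *For every selection diagram and all $\mathbf X,\mathbf Y,\mathbf Z,\mathbf W$ as in Section 2, the following are equivalent.*

*(a) $\mathbf Z$ satisfies st-standardization.*

*(b) There are real weights $\omega_{\mathbf x}(\mathbf z)$, depending on the instance only through $P^*(\mathbf w)$, such that $P^*_{\mathbf x}(\mathbf y)=\sum_{\mathbf z}P_{\mathbf x}(\mathbf y\mid\mathbf z,S{=}1)\,\omega_{\mathbf x}(\mathbf z)$ in every instance.*

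*(c) For every event $\mathcal E$, the probability $P^*_{\mathbf x}(\mathbf Y\in\mathcal E)$ is determined by $P^*(\mathbf w)$ and the numbers $P_{\mathbf x'}(\mathbf Y\in\mathcal E\mid\mathbf z,S{=}1)$ for all $\mathbf x',\mathbf z$.*

*If $\mathbf Z\cap De(\mathbf Y)=\emptyset$, they are also equivalent to:*

*(d) $P^*_{\mathbf x}(\mathbf y)$ is determined by $P^*(\mathbf w)$ and the full table $P_{\mathbf x'}(\mathbf y'\mid\mathbf z,S{=}1)$ for all $\mathbf x',\mathbf y',\mathbf z$.*

*When (a) fails, the counterexamples can be chosen with all kernels strictly positive.*

The converse does not follow from the completeness of the usual identification algorithm. That result supplies two models with different weights. However, $\mathbf A$ and $\mathbf C$ may overlap, so changing the weights generally changes the stratum-specific effects as well. Moreover, a covariate such as $Z_3$ in Example 1 is not a cause of the outcome, so changing its mechanism alone leaves the target effect unchanged. Our proof changes the covariate and outcome mechanisms together. The two changes cancel within every stratum but not in the target population.

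**Corollary 1.** *Every st-adjustment set $\mathbf Z\subseteq\mathbf W\setminus\mathbf X$ satisfies st-standardization. The converse fails, even for one treatment, one outcome and $\mathbf W=\mathbf Z$.*

**Example 4.** *The gene therapy example of Correa et al. (2019a, Example 2) has no st-adjustment set. Its edges are $X\to Y$, $X\to Z_2\to Z_3\to S$, $X\leftrightarrow Z_3\leftrightarrow Y$, $T\to Z_1$, and edges from $Z_1$ to $X$, $Z_3$ and $Y$.*

*Let $\mathbf W=\{Z_1,Z_2,Z_3\}$. Condition (i) forces $Z_3\in\mathbf Z$, and the component $\mathbf K$ of $Z_3$ has the hedge $\mathbf K\cup\{X,Z_2\}$. By Thm. 2(d), whichever $\mathbf Z$ is chosen, no function of the two inputs gives the effect. If the target also records who takes the treatment, then $\{Z_1,Z_2,Z_3\}$ becomes admissible, and*

$$P^*_x(y)=\sum_{z_1,z_3}P_x(y\mid z_1,z_2,z_3,S{=}1)\sum_{x'}P^*(z_3\mid z_1,z_2,x')\,P^*(z_1,x').$$

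When selection may depend freely on the treatment and the stratum, knowing the stratum frequencies in the experiment does not help.

**Corollary 2.** *Suppose $\mathbf Z\cap De(\mathbf Y)=\emptyset$ and every variable of $\mathbf X\cup\mathbf Z$ is a parent of $S$. Then $P^*_{\mathbf x}(\mathbf y)$ is determined by $P^*(\mathbf w)$ and the joint distributions $P_{\mathbf x'}(\mathbf y',\mathbf z\mid S{=}1)$ if and only if $\mathbf Z$ is admissible.*

The extra hypothesis in Thm. 2(d) is needed.

**Proposition 1.** *Consider $X\leftrightarrow Y_1\to Z\leftarrow X$ and $Z\to Y_2$, with no $\mathbf T$ nodes, $S$ isolated, and $\mathbf W=\{X,Z\}$. The set $\{Z\}$ is not admissible for $\mathbf Y=\{Y_1,Y_2\}$, yet (d) holds.*

### 4.1. Verifying st-standardization Efficiently

Hedges need not be enumerated. A set $\mathbf K$ has a hedge exactly when $cl(\mathbf K)$ contains a treatment (Lemma 2), so the graphical part of Algorithm 1 decides condition (ii).

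**Theorem 3.** *Admissibility can be tested in time $O(n^2(n+m))$.*

## 5. Enumerating Valid Sets for st-standardization

In practice the analyst chooses the strata, subject to constraints $\mathbf I\subseteq\mathbf Z\subseteq\mathbf R$ with $\mathbf R\subseteq\mathbf W\setminus\mathbf X$. The two conditions of Def. 3 interact, because a covariate added to achieve separation may create a hedge. Algorithm 2 therefore starts from $\mathbf I$ and adds covariates only to isolate parts of the graph that every solution must keep out of $\mathbf C$.

---

**Algorithm 2** FindSet($\mathbf I,\mathbf R$)

1. Let $\mathbf N=an(\mathbf Y\cup\mathbf I\cup\{S\})$, and call its $\mathbf R$-components *cells*. Set $\mathbf Z\leftarrow\mathbf I$.
2. Call a cell $\Gamma$ *unsafe* if it contains $S$ or a child of $\mathbf T$, or if $\Gamma\cap an(\mathbf Z)$ is hedged.
3. For all unsafe cells $\Gamma$, add $\mathbf R\cap an(\Gamma)$ to $\mathbf Z$. If $\mathbf Z$ changed, go to step 2.
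4. Return $\mathbf Z$ if it is admissible, and FAIL otherwise.

---

To list all solutions we use the branching scheme of Takata (2010) and van der Zander et al. (2019). A call on $(\mathbf I,\mathbf R)$ stops if FindSet fails. Otherwise it outputs $\mathbf I$ if $\mathbf I=\mathbf R$. If $\mathbf I\neq\mathbf R$, it picks $V\in\mathbf R\setminus\mathbf I$ and recurses on $(\mathbf I\cup\{V\},\mathbf R)$ and $(\mathbf I,\mathbf R\setminus\{V\})$.

**Theorem 4.** *FindSet runs in time $O(n^2(n+m))$ and returns an admissible set between $\mathbf I$ and $\mathbf R$ whenever one exists. The branching scheme lists each such set exactly once, with delay $O(n^3(n+m))$.*

For comparison, Correa et al. (2019a, Thm. 6) state a delay of $O(n^4(n+m))$ for the smaller family of st-adjustment sets.

## 6. Conclusions

We characterized when the stratum-specific results of a selection-biased experiment can be carried to a population in which the outcome is not measured. The criterion (Def. 3) strictly extends st-adjustment and comes with an explicit formula (Thm. 1). Its converse covers arbitrary estimands (Thm. 2), and its admissible sets can be found and listed efficiently (Thm. 4).

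Two questions are not settled here. One is identification from the full table when a stratifying covariate is caused by an outcome, where Prop. 1 shows that further cases arise. The other is identification from the joint experimental distribution outside the setting of Cor. 2.

## A. Appendix: Proofs in Section 3

### A.1. Graphical Lemmas

Write $\mathbf N=an(\mathbf Y\cup\mathbf Z\cup\{S\})$. Let $\mathbf E_Y$ be the set of vertices with a directed path to $\mathbf Y$ that contains no vertex of $\mathbf X\cup\mathbf Z$, and define $\mathbf E_S$ likewise for $S$. A *block* is a $\mathbf Z$-component of $an(\mathbf Z)$. A block is *linked* if it meets $\mathbf E_Y$. Let $\mathbf C'$ be the union of $\mathbf E_Y$ and the linked blocks. Clearly $\mathbf Y\subseteq\mathbf C'\subseteq\mathbf C$.

**Lemma 1.**

*(a) Condition (i) holds if and only if $\mathbf C$ contains neither $S$ nor a child of $\mathbf T$.*

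*(b) If (i) holds, then $\mathbf C=\mathbf C'$. If it fails, then $\mathbf C'$ contains a vertex of $\mathbf E_S$ or a child of $\mathbf T$.*

*(c) Every vertex of $\mathbf A\setminus\mathbf Z$ has a child in $\mathbf A$. Every parent of a vertex of $\mathbf A$ lies in $\mathbf A\cup\mathbf X\cup\mathbf Z_f$.*

*(d) Each $\mathbf W$-component of $\mathbf A$ is either contained in $\mathbf C$, or disjoint from $\mathbf C$ and contained in $an(\mathbf Y)$.*

*Proof.* (a) We use Darwiche (2009, Thm. 4.1): two sets are d-separated by $\mathbf O$ in a DAG if and only if they are disconnected after restricting to the ancestors of the three sets and deleting the edges out of $\mathbf O$. Apply this to $\mathcal D_{\overline{\mathbf X}}$ with $\mathbf O=\mathbf X\cup\mathbf Z$. The treatments become isolated, and what remains is $\mathbf N\cup\mathbf T$ without the edges out of $\mathbf Z$.

(b) We first show that $\mathbf C'\cap\mathbf E_S=\emptyset$ implies $\mathbf C=\mathbf C'$. It suffices to check that an edge $U\to V$ in $\mathbf N$ with $U\notin\mathbf Z$ has both or neither of its ends in $\mathbf C'$.

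If $V\in\mathbf E_Y$, then $U\in\mathbf E_Y$. If $V$ lies in a linked block, then $U$ lies in the same block. Conversely, let $U\in\mathbf C'$. If $V\in an(\mathbf Z)$, then $U$ and $V$ share a block, and this block is linked. Otherwise $V\in\mathbf E_Y\cup\mathbf E_S$. The case $V\in\mathbf E_S$ would give $U\in\mathbf C'\cap\mathbf E_S$, so $V\in\mathbf E_Y$.

Both claims now follow from (a), because $\mathbf C$ contains $S$ as soon as it meets $\mathbf E_S$.

(c) Let $V\in\mathbf A\setminus\mathbf Z$. If $V\in\mathbf C$, it has a child in $an(\mathbf Z)$, and that child is in $\mathbf C$. Otherwise $V\in an(\mathbf Y)\setminus\mathbf E_Y$. A directed path from $V$ to $\mathbf Y$ avoiding $\mathbf X$ then passes through $\mathbf Z$, so its second vertex lies in $an(\mathbf Y)\cap an(\mathbf Z)\subseteq\mathbf A$.

For the second claim, a parent outside $\mathbf X\cup\mathbf Z$ inherits from its child membership in each of $an(\mathbf Z)$, $an(\mathbf Y)$ and $\mathbf C$. A parent in $\mathbf Z$ lies in $\mathbf A\cup\mathbf Z_f$.

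(d) The component is $\mathbf Z$-connected because $\mathbf Z\subseteq\mathbf W$. It is therefore inside $\mathbf C$ or disjoint from it, and (4) gives the rest. ∎

**Lemma 2.** *(a) A subset of a set that is not hedged is not hedged. (b) A $\mathbf W$-connected set $\mathbf K$ disjoint from $\mathbf X$ has a hedge if and only if $cl(\mathbf K)$ meets $\mathbf X$.*

*Proof.* (a) If $\mathbf F$ is a hedge for $\mathbf K$, and $\mathbf K'\supseteq\mathbf K$ is $\mathbf W$-connected and disjoint from $\mathbf X$, then $\mathbf F\cup\mathbf K'$ is a hedge for $\mathbf K'$.

(b) Neither step of Algorithm 1 deletes a vertex of a hedge for $\mathbf K$. Conversely, the stable set $cl(\mathbf K)$ is $\mathbf W$-connected, and each of its vertices has a directed path to $\mathbf K$ inside it. ∎

### A.2. Proof for Theorem 1

**Lemma 3.** *Under condition (i), the table $P_{\mathbf x}(\mathbf y\mid\mathbf z,S{=}1)$ depends only on the kernels of the vertices in $\mathbf C$, and*

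$$P^*_{\mathbf x}(\mathbf y)=\sum_{\mathbf z_a}P_{\mathbf x}(\mathbf y\mid\mathbf z,S{=}1)\,P^*_{\mathbf x,\mathbf z_f}(\mathbf z_a).$$

*Proof.* By Lemma 1(a), $S\notin\mathbf C$ and the kernels in $\mathbf C$ are the same in the source and the target. This includes the exogenous vertices of $\mathbf C$: each has a child in $\mathbf C$, to which no $\mathbf T$ node points. Put

$$\phi(\mathbf x,\mathbf y,\mathbf z)=\sum_{\mathbf C\setminus(\mathbf Y\cup\mathbf Z)}\ \prod_{V\in\mathbf C}P(v\mid pa_v).$$

The kernels in $\mathbf C$ and those in $\mathbf N\setminus\mathbf C$ share no arguments outside $\mathbf X\cup\mathbf Z$. Also $\mathbf Z_f\cap\mathbf C=\emptyset$. The truncated factorization over $\mathbf N$ therefore gives

$$P_{\mathbf x}(\mathbf y,\mathbf z,S{=}1)=\phi(\mathbf x,\mathbf y,\mathbf z)\,\psi(\mathbf x,\mathbf z),\qquad P^*_{\mathbf x,\mathbf z_f}(\mathbf y,\mathbf z_a)=\phi(\mathbf x,\mathbf y,\mathbf z)\,\psi^*(\mathbf x,\mathbf z)$$

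for some functions $\psi,\psi^*$. By positivity, the first identity shows that the table equals $\phi/\sum_{\mathbf y}\phi$. The second then gives

$$P^*_{\mathbf x,\mathbf z_f}(\mathbf y,\mathbf z_a)=P_{\mathbf x}(\mathbf y\mid\mathbf z,S{=}1)\,P^*_{\mathbf x,\mathbf z_f}(\mathbf z_a).$$

Sum over $\mathbf z_a$. Since $\mathbf Z_f\cap an(\mathbf Y)=\emptyset$, we have $P^*_{\mathbf x,\mathbf z_f}(\mathbf y)=P^*_{\mathbf x}(\mathbf y)$. ∎

*Proof of Theorem 1.* Let $\mathbf K$ be a $\mathbf W$-component of $\mathbf A$. By (ii) and Lemma 2(b), $cl(\mathbf K)$ avoids $\mathbf X$, so $cl(\mathbf K)\subseteq an(\mathbf K)\subseteq an(\mathbf Z)$. If $\mathbf K\subseteq\mathbf C$, then $cl(\mathbf K)\subseteq\mathbf C$, because $cl(\mathbf K)$ is $\mathbf Z$-connected. Otherwise $cl(\mathbf K)\subseteq an(\mathbf Y)$ by Lemma 1(d). In both cases $cl(\mathbf K)$ is a $\mathbf W$-connected subset of $\mathbf A$, so it equals $\mathbf K$.

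Call a set *closed* if it contains every parent outside $\mathbf W$ of each of its vertices. For closed $\mathbf F$, define the function of $\mathbf w$

$$Q[\mathbf F]=\sum_{\mathbf F\setminus\mathbf W}\ \prod_{V\in\mathbf F}P^*(v\mid pa_v).$$

The $\mathbf W$-components of a closed set are closed, and $Q[\mathbf F]$ is the product of their $Q$-functions. Following Tian and Pearl (2002), we check that Algorithm 1 keeps $\mathbf F$ closed and $Q=Q[\mathbf F]>0$. This holds initially.

In step 2 no deleted vertex is a parent of a retained one. The retained set is thus closed, and the deleted kernels sum to one.

In step 3, let $\mathbf F_j$ be the initial segment of $\mathbf F$ ending at $W_j$, with $\mathbf F_0=\emptyset$. Then

$$q_j=Q[\mathbf F_j]=Q[\mathbf F_j\cap\mathbf F']\;Q[\mathbf F_j\setminus\mathbf F'].$$

From $j-1$ to $j$, the factor that does not contain $W_j$ gains only final vertices outside $\mathbf W$, which sum out. That factor is unchanged, so the product in step 3 telescopes to $Q[\mathbf F_p\cap\mathbf F']=Q[\mathbf F']$.

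Hence each $\mathbf K$ is closed and $Q_{\mathbf K}=Q[\mathbf K]$, so $\prod_{\mathbf K}Q_{\mathbf K}=Q[\mathbf A]$. By Lemma 1(c), $Q[\mathbf A]$ is the target distribution of $\mathbf A\cap\mathbf W$ under $do(\mathbf x,\mathbf z_f)$. The inner sum of (5) is therefore $P^*_{\mathbf x,\mathbf z_f}(\mathbf z_a)$, and Lemma 3 completes the proof. ∎

## B. Appendix: Proofs in Section 4

### B.1. Building Models from Signs

We construct two instances, indexed by $i=1,2$. A *sign* is a $\pm1$-valued random variable, and it is *fair* if its mean is zero. Each vertex draws finitely many signs, each with fresh randomness. The conditional mean of a sign may depend on earlier signs of the same vertex and on signs *recorded* by its parents. The value of a vertex is the list of its recorded signs. Its other signs are *private*. Under $do(\mathbf x)$, the signs recorded by treatments are constants.

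Unless stated otherwise, the source and the target use the same rules, and $S$ is an independent fair coin. At the end of a construction, each vertex other than $S$ that has recorded nothing records an independent fair sign. All conditional means will lie in $(-1,1)$, so all kernels are strictly positive.

**Relays.** To *relay* a sign $L$ along a directed path of length $j\ge0$, every vertex but the last records a sign whose mean is half of the preceding sign, starting from $L$. The last vertex then has access to a sign $L'$ with $E[L'\mid L]=2^{-j}L$. For any affine function $g$ and all small $\kappa>0$, it can draw a sign with mean $\kappa g(2^jL')$. Given $L$, this sign has mean $\kappa g(L)$.

**Parity gadgets.** Let $\mathbf J$ be $\mathbf O$-connected. Let $\mathbf R\subseteq\mathbf J$ be a set of *roots* such that each non-root $V$ has a child in $\mathbf J$, and fix one such child $\nu(V)$. For every edge $e$ inside $\mathbf J$ whose tail is not in $\mathbf O$, the tail records an independent fair sign $\eta_e$, called a *pad*. This masking device is that of Chaum (1988). Each $V\in\mathbf J$ has an *input* $c_V\in(-1,1)$, computed from its earlier signs, and draws an *output* $m_V$ with mean

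$$c_V\prod_{e\ni V}\eta_e\prod_{U:\,\nu(U)=V}m_U.$$

Non-root outputs are recorded. Root outputs may be recorded or private.

**Lemma 4.** *If no vertex of $\mathbf J$ is intervened on, then given all signs drawn before the gadget, the outputs have the law*

$$2^{-|\mathbf J|}\Big(1+\prod_{V\in\mathbf J}c_V\prod_{V\in\mathbf R}m_V\Big).$$

*Proof.* Put $\tau_V=m_V\prod_{U:\nu(U)=V}m_U$. Given also the pads, the law of the outputs is

$$\prod_{V\in\mathbf J}\frac12\Big(1+c_V\tau_V\prod_{e\ni V}\eta_e\Big).\tag{6}$$

Expand this product as a sum over subsets of $\mathbf J$. Averaging over the pads removes every subset that contains exactly one end of some padded edge. By connectedness only $\emptyset$ and $\mathbf J$ remain. In $\prod_V\tau_V$, each non-root output occurs twice and each root output once. ∎

### B.2. From a Hidden Bias to the Outcome

A *seed* on a nonempty set $\mathbf R$ is a partial construction of the two instances, including the rule for $S$, in which each $V\in\mathbf R$ has a private sign $\sigma_V$. Writing $\Sigma=\prod_{V\in\mathbf R}\sigma_V$, we require two properties.

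* **(S1)** In the target without intervention, the joint law of $(\sigma_V)_{V\in\mathbf R}$ and the signs recorded by $\mathbf W$ does not depend on $i$.
* **(S2)** In the source under $do(\mathbf x)$, given $S=1$ and the signs recorded by $\mathbf Z$, the mean of $\Sigma$ is $\theta_i\chi(\mathbf x)$. Here $\theta_1\ne\theta_2$ lie in $(0,1)$, and $\chi(\mathbf x)\in\{\pm1\}$ does not depend on $i$.

A *witness* is a pair of instances, together with a sign $B$ that is a function of $\mathbf Y$, such that the instances agree on $P^*(\mathbf w)$ and on all $E_{\mathbf x}[B\mid\mathbf z,S{=}1]$, but disagree on $E^*_{\mathbf x}[B]$. A witness refutes Thm. 2(c) for the event $\{B=1\}$.

**Lemma 5.** *A seed on a subset of a linked block extends to a witness. If $\mathbf Z\cap De(\mathbf Y)=\emptyset$, then $B$ is the only sign that the extension adds to the outcomes.*

*Proof.* Let $\mathbf J$ be the block. Choose $V_1\in\mathbf J\cap\mathbf E_Y$, and let it draw an independent private sign $L$ with mean $1/2$.

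Place a parity gadget on $\mathbf J$ with $\mathbf O=\mathbf Z$ and roots $\mathbf J\cap\mathbf Z$. Each non-root has a child in $an(\mathbf Z)$, and hence in $\mathbf J$. The input at $V$ is $1/2$, multiplied by $\sigma_V$ if $V$ carries a seed sign, and by $L$ if $V=V_1$. All outputs are recorded. The only new signs recorded by $\mathbf Z$ are the root outputs. Put

$$t_i=2^{-|\mathbf J|}\theta_i,\qquad\rho=\chi(\mathbf x)\prod_{V\in\mathbf J\cap\mathbf Z}m_V.$$

The sign $\rho$ is the same function of $(\mathbf x,\mathbf z)$ in both instances. Under $do(\mathbf x)$, condition on $S=1$ and on the signs previously recorded by $\mathbf Z$. By Lemma 4 and (S2), the joint law of $L$ and the root outputs is proportional to

$$(1+L/2)(1+t_iL\rho).$$

Let $g_i(L)=a_i+b_iL$, where $a_i,b_i$ solve the nonsingular system

$$a_i+b_i/2=t_i/2,\qquad a_i/2+b_i=1/t_i.$$

Since $\rho^2=1$,

$$E_{\mathbf x}[g_i(L)\mid\mathbf z,S{=}1]=\frac{(a_i+b_i/2)+t_i\rho\,(a_i/2+b_i)}{1+t_i\rho/2}=\frac{t_i/2+\rho}{1+t_i\rho/2}=\rho.$$

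Relay $L$ from $V_1$ along a directed path that avoids $\mathbf X\cup\mathbf Z$ and ends at the first outcome it meets. This outcome records a sign $B$ with $E[B\mid L]=\kappa g_i(L)$, using the same small $\kappa$ in both instances. Given $L$, the sign $B$ is independent of $(\mathbf Z,S)$. Hence

$$E_{\mathbf x}[B\mid\mathbf z,S{=}1]=\kappa\rho,\qquad E^*_{\mathbf x}[B]=\kappa(a_i+b_i/2)=\kappa t_i/2.$$

The first quantity is the same in both instances, and the second is not.

Every new sign other than $B$ is generated from the seed signs $\sigma_V$ and fresh randomness by rules that do not depend on $i$. The sign $B$ is recorded outside $\mathbf W$, and no vertex reads it. By (S1), the instances have the same $P^*(\mathbf w)$.

Finally, if $\mathbf Z\cap De(\mathbf Y)=\emptyset$, then $\mathbf J\subseteq an(\mathbf Z)$ contains no outcome, which gives the last claim. ∎

### B.3. Proof for Theorem 2

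Thm. 1 gives (a)⇒(b): fix one value of $\mathbf Z_f$ and give weight zero to the others. Statement (b) implies both (c) and (d).

Assume now that (a) fails. We construct a witness. When $\mathbf Z\cap De(\mathbf Y)=\emptyset$, we also make the full tables agree, which refutes (d). For this it is enough that the outcomes record nothing but $B$ and independent fair signs.

**Case 1: condition (i) fails.**

By Lemma 1(b), some $V_0\in\mathbf C'$ lies in $\mathbf E_S$ or is a child of $\mathbf T$. If an outcome lies in $\mathbf E_S$, choose $V_0$ to be the last outcome on a directed path from that outcome to $S$ avoiding $\mathbf X\cup\mathbf Z$, and use the rest of this path below.

Take small distinct $\theta_1,\theta_2>0$. Let $V_0$ draw a private sign $\sigma$ that is fair in the target.

* If $V_0\in\mathbf E_S$, let $\sigma$ be fair in the source too. Relay it to $S$ along a path avoiding $\mathbf X\cup\mathbf Z$, so that $P(S{=}1\mid\sigma)=(1+\theta_i\sigma)/2$.
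* Otherwise $V_0$ is a child of $\mathbf T$, and we give $\sigma$ mean $\theta_i$ in the source.

In both cases $E_{\mathbf x}[\sigma\mid S{=}1]=\theta_i$, and $\mathbf Z$ has recorded nothing. In the target, $\mathbf W$ records at most relays of a fair sign. This is a seed on $\{V_0\}$ with $\chi=1$.

If $V_0\notin\mathbf E_Y$, it lies in a linked block, and Lemma 5 gives a witness.

If $V_0\in\mathbf E_Y$, relay $\sigma$ along a path that avoids $\mathbf X\cup\mathbf Z$ and ends at the first outcome it meets. Let that outcome record $B$ with $E[B\mid\sigma]=\kappa(\sigma-\theta_i)$. Then $P^*(\mathbf w)$ does not depend on $i$, while

$$E_{\mathbf x}[B\mid\mathbf z,S{=}1]=0,\qquad E^*_{\mathbf x}[B]=-\kappa\theta_i.$$

This is again a witness.

For (d), the only other sign of this construction that an outcome can record is the first sign $\sigma'$ of the relay to $S$. This happens only when $V_0$ is itself the outcome that records $B$. In that case let $V_0$ record only $B$, and let the next vertex on the path to $S$ draw $\sigma'$ privately from its conditional law given $B$. The joint law of $B$, $S$ and $\mathbf W$ is unchanged.

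**Case 2: condition (i) holds and condition (ii) fails.**

Let $\mathbf K$ be a $\mathbf W$-component of $\mathbf A$ with a hedge $\mathbf F$. The source and target models will coincide. Define

$$\mathbf H=an(\mathbf Z)\ \text{ if }\mathbf K\subseteq\mathbf C,\qquad\mathbf H=an(\mathbf K)\ \text{ otherwise.}$$

*Step 1.* We construct private signs $\sigma_V$ on a nonempty set $\mathbf R\subseteq\mathbf K$ such that (S1) holds, only vertices of $\mathbf R$ use rules that depend on $i$, and

$$E_{\mathbf x}[\Sigma\mid\text{signs recorded by }\mathbf W\cap\mathbf H]=\theta_i\chi(\mathbf x),\tag{7}$$

with $\theta_i$ and $\chi$ as in (S2). Only vertices of $\mathbf F$ will draw signs.

Since $\mathbf F$ is $\mathbf W$-connected and strictly contains $\mathbf K$, some edge with tail outside $\mathbf W$ joins $\mathbf K$ and $\mathbf F\setminus\mathbf K$. There are two possibilities.

*The edge points into $\mathbf K$.* Write it as $X_0\to V_0$. Its tail is not in $\mathbf Z_f\subseteq\mathbf W$. It is not in $\mathbf A$ either, since it would then belong to $\mathbf K$. By Lemma 1(c), $X_0\in\mathbf X\setminus\mathbf W$. Let $X_0$ record a fair sign $\chi$, and let $V_0$ draw a private sign with mean $\theta_i\chi$, where $\theta_1=1/4$ and $\theta_2=1/2$. Take $\mathbf R=\{V_0\}$. Without intervention this sign is fair, and $\mathbf W$ records nothing. Thus (S1) and (7) hold.

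*The edge points out of $\mathbf K$.* Write it as $U\to U'$, with $U\in\mathbf K\setminus\mathbf W$. Then $U'\notin\mathbf A$, since otherwise $U'\in\mathbf K$.

It follows that $U'\notin\mathbf H$. Indeed, if $\mathbf K\subseteq\mathbf C$, then $U'\in an(\mathbf Z)$ would give $U'\in\mathbf C\cap an(\mathbf Z)\subseteq\mathbf A$. In the other case, $\mathbf H\subseteq an(\mathbf Y)\cap an(\mathbf Z)\subseteq\mathbf A$ by Lemma 1(d).

Let $\mathbf R=\mathbf K\cap\mathbf W$ and $k=|\mathbf R|$. By Lemma 1(c), each vertex of $\mathbf K\setminus\mathbf W$ has a child in $\mathbf K$, so $k\geq1$. Each vertex of $\mathbf F\setminus\mathbf K$ has a child in $\mathbf F$. We can therefore place two gadgets, both with $\mathbf O=\mathbf W$, roots $\mathbf R$, and private root outputs.

* The first is on $\mathbf F$, with all inputs $1/2$. Denote its root outputs by $d_V$ and its other outputs by $m_V$.
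* The second is on $\mathbf K$, with input $\alpha_i+\beta_id_V$ at each root $V$ and $1/2$ elsewhere. Its root outputs are the signs $\sigma_V$.

Put $\gamma=2^{-|\mathbf F|}$ and $\delta=2^{-|\mathbf K\setminus\mathbf R|}$, and choose

$$\alpha_1=\tfrac14\gamma^{1/k},\quad\beta_1=\tfrac14,\qquad\alpha_2=\tfrac14(2\gamma)^{1/k},\quad\beta_2=0.$$

The only signs recorded by $\mathbf W$ are among the $m_V$. Without intervention, Lemma 4 shows that the law of $(m,d,\sigma)$ is proportional to

$$\Big(1+\gamma\prod_{V\in\mathbf R}d_V\Big)\Big(1+\delta\,\Sigma\prod_{V\in\mathbf R}(\alpha_i+\beta_id_V)\Big).$$

Averaging over $d$ gives $1+\delta(\alpha_i^k+\gamma\beta_i^k)\Sigma$. Since $\alpha_i^k+\gamma\beta_i^k=2\gamma4^{-k}$ for both $i$, (S1) holds.

Now intervene on $\mathbf X$. Every parent of a vertex of $\mathbf H$ is in $\mathbf H\cup\mathbf X$. Given the pads, the first-gadget outputs on $\mathbf F\cap\mathbf H$ therefore have the law (6), with the product restricted to $\mathbf F\cap\mathbf H$ and the signs of treatments held constant. Expand this product, and consider a term whose index set meets $\mathbf K$.

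* If the index set does not contain $\mathbf K$, it contains exactly one end of a padded edge inside $\mathbf K$.
* If it contains $\mathbf K$, it contains exactly one end of $U\to U'$, because $U'\notin\mathbf H$.

In both cases the pad is drawn by a vertex of $\mathbf K$. It is still an independent fair sign, so the term averages to zero. The remaining terms do not involve $d$, since a root output $d_V$ occurs only in $\tau_V$.

Thus $d$ is uniform and independent of $(m_V)_{V\in(\mathbf F\cap\mathbf H)\setminus\mathbf R}$. The second gadget contains no treatment, so Lemma 4 applies to it. This gives (7) with $\chi=1$ and $\theta_i=\delta\alpha_i^k$. These two numbers are distinct and lie in $(0,1)$.

*Step 2.* We convert these signs into a witness.

Suppose $\mathbf K\subseteq\mathbf C$. Then $\mathbf Z\subseteq\mathbf W\cap\mathbf H$, and $S$ is independent of all signs, so (7) gives (S2). By Lemma 1(b), $\mathbf K\subseteq\mathbf C'\cap an(\mathbf Z)$, which is the union of the linked blocks. Being $\mathbf Z$-connected, $\mathbf K$ lies in one of them, and Lemma 5 gives a witness. Every vertex of $\mathbf F$ is an ancestor of $\mathbf Z$ in $\mathcal G$. So if $\mathbf Z\cap De(\mathbf Y)=\emptyset$, no outcome took part in Step 1, and the full tables agree.

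Suppose instead that $\mathbf K\cap\mathbf C=\emptyset$, so that $\mathbf K\subseteq an(\mathbf Y)$. Relay each $\sigma_V$ to an outcome along a path avoiding $\mathbf X$, using independent relays. Let that outcome record $B_V$ with $E[B_V\mid\sigma_V]=\kappa\sigma_V$, and put $B=\prod_{V\in\mathbf R}B_V$. These rules do not depend on $i$, so $P^*(\mathbf w)$ is the same in both instances by (S1). The instances differ only in kernels outside $\mathbf C$, so their full tables agree by Lemma 3. By (7),

$$E^*_{\mathbf x}[B]=\kappa^{|\mathbf R|}\theta_i\chi(\mathbf x),$$

which depends on $i$. This completes the proof of Theorem 2. ∎

### B.4. Proofs for the Corollaries and Proposition 1

*Proof of Corollary 1.* By the sufficiency half of Correa et al. (2019a, Thm. 3), an st-adjustment set satisfies (1) in all strictly positive instances. No strictly positive witness can then exist, so the set is admissible by Section B.3. Example 2 shows that the converse fails. ∎

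*Proof of Corollary 2.* Sufficiency follows from Thm. 1. For necessity, take the two instances that refute (d), and let $\varepsilon>0$ be smaller than every $P_{\mathbf x}(\mathbf z,S{=}1)$ in both. In each instance, multiply the kernel $P(S{=}1\mid pa_S)$ by $\varepsilon/P_{\mathbf x}(\mathbf z,S{=}1)$, where $\mathbf x,\mathbf z$ are read from the parents of $S$. Use the same kernel in the target. The new probability of $(\mathbf y,\mathbf z,S{=}1)$ under $do(\mathbf x)$ is $\varepsilon$ times the old table entry, so it is the same in both instances. The target distribution of the variables other than $S$ is unchanged, with or without intervention. ∎

*Proof of Proposition 1.* Let $U$ be the latent parent of $X$ and $Y_1$. Then $\mathbf A=\{U,Y_1,Z\}$ is $\mathbf W$-connected and has the hedge $\mathbf A\cup\{X\}$.

The identification argument is related to the uniqueness of fitted values in mixture likelihoods (Lindsay, 1983). Take two instances $P^1,P^2$ with the same table and the same $P^*(x,z)$. Put

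$$q_i(x,z)=P^i_x(z),\qquad h_j(x,z)=\sum_{y_1}P_x(y_1\mid z)\,P^j(x\mid y_1),$$

where conditional distributions given null events are chosen arbitrarily. For all $i,j\in\{1,2\}$,

$$q_ih_j=\sum_{y_1}P^i(y_1)\,P^j(x\mid y_1)\,P^i(z\mid x,y_1),$$

and this sums to one over $(x,z)$. Moreover $q_1h_1=q_2h_2=P^*(x,z)$. The ratio $r=q_1/q_2$ therefore satisfies $E^*[r]=E^*[1/r]=1$. Since $r+1/r\ge2$, with equality only at $r=1$, and $P^*(x,z)>0$, we get $q_1=q_2$. Hence $P^*_x(\mathbf y)=\sum_zP_x(\mathbf y\mid z)\,q_i(x,z)$ is the same in both instances. ∎

### B.5. Proof for Theorem 3

The DAG $\mathcal G$ has size $O(n+m)$. The sets in (4) are found in linear time, and condition (i) is then read off by Lemma 1(a).

The graphical part of one round of Algorithm 1, that is, steps 2 and 3, takes linear time. After step 2, every exogenous vertex outside $\mathbf K$ has a child in $\mathbf F$. So if a round deletes no endogenous vertex, its step 3 deletes nothing, and $\mathbf F$ is stable. One closure thus costs $O(n(n+m))$. By Lemma 1(c), each $\mathbf W$-component of $\mathbf A$ contains a vertex of $\mathbf W$, so at most $n$ closures are needed. Lemma 2(b) then decides (ii). ∎

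## C. Appendix: Proofs in Section 5

### C.1. Proof for Theorem 4

Write $\mathbf C(\mathbf Z)$ and $\mathbf A(\mathbf Z)$ for the sets in (4). Here $\mathbf I$, $\mathbf R$ and $\mathbf N$ are as in Algorithm 2.

*(Correctness)* A returned set lies between $\mathbf I$ and $\mathbf R$, and it is admissible by step 4.

*(Completeness)* Let $\mathbf Z^\circ$ be admissible, with $\mathbf I\subseteq\mathbf Z^\circ\subseteq\mathbf R$. We may assume $\mathbf Z^\circ\subseteq\mathbf N$. Indeed, intersecting $\mathbf Z^\circ$ with $\mathbf N$ shrinks the ancestral set in (4) to $\mathbf N$ and does not change which edges inside $\mathbf N$ have their tail in the stratifying set. Hence $\mathbf C$ and $\mathbf A$ can only shrink, and admissibility is preserved by Lemmas 1(a) and 2(a).

For every $\mathbf Z$ with $\mathbf I\subseteq\mathbf Z\subseteq\mathbf R\cap\mathbf N$, the ancestral set in (4) is $\mathbf N$, and $\mathbf C(\mathbf Z)$ is a union of cells. Put

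$$\Omega=\mathbf C(\mathbf Z^\circ)\setminus an(\mathbf Z^\circ).$$

This set contains $an(\mathbf Y)\setminus an(\mathbf Z^\circ)$. It also contains every child in $\mathbf N$ of each of its vertices.

We claim that $an(\mathbf Z)\cap\Omega=\emptyset$ throughout the run. This holds initially, since $\mathbf I\subseteq\mathbf Z^\circ$. Whenever it holds, we have

$$an(\mathbf Z)\cap\big(\mathbf C(\mathbf Z^\circ)\cup an(\mathbf Y)\big)\subseteq\mathbf A(\mathbf Z^\circ).\tag{8}$$

A cell $\Gamma\subseteq\mathbf C(\mathbf Z^\circ)$ contains neither $S$ nor a child of $\mathbf T$. By (8) and Lemma 2(a), $\Gamma\cap an(\mathbf Z)$ is not hedged. So every unsafe cell $\Gamma$ is disjoint from $\mathbf C(\mathbf Z^\circ)$, and hence from $\Omega$. Because $\Omega$ is closed under children in $\mathbf N$, the set $an(\Gamma)$ is disjoint from $\Omega$ as well. Step 3 therefore preserves the claim.

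Consider the final $\mathbf Z$ and an unsafe cell $\Gamma$. An edge of $\mathbf N$ with exactly one end in $\Gamma$ has its tail in $\mathbf R\cap an(\Gamma)\subseteq\mathbf Z$. Thus $\Gamma$ is a $\mathbf Z$-component of $\mathbf N$. It contains no outcome, since it is disjoint from $\mathbf C(\mathbf Z^\circ)$. It follows that $\mathbf C(\mathbf Z)$ contains no unsafe cell, and condition (i) holds.

Let $\mathbf K$ be a $\mathbf W$-component of $\mathbf A(\mathbf Z)$. Since $\mathbf R\subseteq\mathbf W$, it lies in a single cell $\Gamma$. If $\mathbf K\subseteq\mathbf C(\mathbf Z)$, then $\Gamma$ is not unsafe, so $\mathbf K\subseteq\Gamma\cap an(\mathbf Z)$ is not hedged. Otherwise $\mathbf K\subseteq an(\mathbf Y)\cap an(\mathbf Z)\subseteq\mathbf A(\mathbf Z^\circ)$ by Lemma 1(d) and (8), and again $\mathbf K$ is not hedged. Condition (ii) holds, so the algorithm returns $\mathbf Z$.

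*(Complexity)* The loop runs at most $n+1$ times. Apart from closures, each iteration takes linear time if all unsafe cells are processed together. Each $\mathbf W$-component of $an(\mathbf Z)$ lies in one cell, and $\Gamma\cap an(\mathbf Z)$ is hedged exactly when one of the components in $\Gamma$ has a hedge.

The set $an(\mathbf Z)$ only grows, and a component not seen before contains a newly added endogenous vertex. Storing earlier answers, we compute at most $n$ closures in the whole loop. Together with Thm. 3, this gives time $O(n^2(n+m))$.

The branching scheme partitions the candidate sets at every step and has depth at most $n$. By completeness, every call that passes FindSet has an output below it. So each admissible set is output exactly once, and $O(n)$ calls occur before the first output, between consecutive outputs, and after the last. The delay is $O(n^3(n+m))$. ∎
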